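# Near-Optimal Feature Extraction for the ICA Classification Model from a Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study considers the extraction of $M$ linear features having maximum mutual information with a class label. The $N$-dimensional observation is an unknown invertible mixture of independent sources plus a class-dependent shift, as in the ICA-FX algorithm, whose published guarantee is only local. Assume that the sources have bounded sixth moments and Fisher information at most $J$, and that the number of classes and their Mahalanobis distances are bounded. We give an algorithm that finds $M$ features within $\varepsilon$ of the global optimum from $N\exp(\tilde O(MJ/\varepsilon))$ labelled samples. It takes $O(N^3)$ operations when the other parameters are fixed. No non-Gaussianity, sparsity or initialization condition is needed. We also show that, for $N$ large relative to $M$, order $N$ samples are necessary. Moreover, statistical query algorithms making subexponentially many queries need precision $\exp(-\Omega(MJ/\varepsilon))$ when $M\ge2$, $J$ is large and $\varepsilon$ is small.

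*Key words:* ICA, classification, feature extraction, mutual information, sample complexity

## 1 Introduction

Fisher's linear discriminant (FLD) is the standard supervised subspace method. It needs only a number of samples proportional to the dimension $N$, but it misses class information carried by higher order statistics. Independent component analysis (ICA) uses such statistics but ignores the labels.

Kwak [1], extending Kwak and Choi [2], combined the two in the ICA-FX algorithm. Its stated goal is to find $M$ linear features with maximum mutual information with the class. What is proved in [1] is the local stability of one stationary point. Methods that ascend an information criterion directly [3] [4] are also local. This leaves open whether the goal can be reached efficiently, and from how much data.

One possibility is to solve the ICA problem first and use the labels afterwards. Provable ICA algorithms have been built on the Hessian of the log characteristic function [5] [6]. Their guarantees, including the nearly linear sample bound stated in [7], require cumulants separated from zero. Even with such a condition, Auddy and Yuan [8] show that low-degree estimators of the mixing matrix need about $N^2$ samples. If a source matches $k$ Gaussian moments, the statistical query complexity of finding it is $N^{\Omega(k)}$ [9]. The closest supervised result, by Vempala and Xiao [10], learns a relevant subspace under a moment-distinguishability condition. The exponent of $N$ in its running time grows with the moment order.

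Side information is known to help in other forms. These include an initializer for each component [11], correlated spikes in cumulants of different orders [12], and source variances that change between environments [13].

In this paper, it is shown that class shifts alone make the problem of [1] tractable in high dimension. Under the moment, smoothness and distance bounds of Section 3, it can be solved to any fixed accuracy with $O(N)$ samples and $O(N^3)$ operations, the same orders as for FLD. The sources may be Gaussian or may match any number of Gaussian moments. The implied constant is exponential in $MJ/\varepsilon$, up to logarithms, and we prove a statistical query lower bound with the same exponent.

The Hessian identity and the use of randomness to separate eigenvalues come from [5] [6]. The new step is to evaluate the Hessian along the class means, and to prove that whatever remains invisible there is not needed for classification.

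Section 2 reviews the model. Section 3 presents the algorithm and its guarantee, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Review of ICA-FX

Let $c\in\{1,\dots,N_c\}$ be a class label with known prior probabilities.

**(Mixing)** The sources $s_1,\dots,s_N$ have zero mean and unit variance, and are independent of one another and of $c$. The observation is

$$x=As+m_c, \tag{1}$$

where the invertible matrix $A$, the class means $m_c$ and the source distributions are unknown. In [1], $m_c$ is written as a matrix times the coded label. In source coordinates,

$$y=A^{-1}(x-m_1)=s+\mu_c,\qquad \mu_1=0. \tag{2}$$

Thus $|\mu_c|$ is the Mahalanobis distance between classes $c$ and $1$. Source $j$ is called *relevant* if $\mu_{c,j}\neq0$ for some $c$.

**(Unmixing)** ICA-FX feeds the label to $M$ of the outputs of an ICA network and maximizes the likelihood. The separating stationary point analysed in [1] exists only when at most $M$ sources are relevant. We do not assume this, although it simplifies our algorithm.

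FLD can lose information in (1). For example, let two uniform sources receive the same small shift. Their difference is independent of the class, but it becomes informative once their sum is known.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and logarithms are natural. The letter $z$ denotes an independent standard Gaussian vector of the appropriate dimension. The letter $C$ denotes absolute constants, which may differ between occurrences.

## 3 Feature extraction by probing along the class means

> **(Problem statement)** Given independent samples from each class, find $M\le N$ linear features $f$ such that $I(f;c)$ is close to
> $$\mathrm{OPT}_M=\sup_{W\in\mathbb R^{M\times N}}I(Wx;c).$$

To cover sources without densities, we also use the benchmark

$$\mathrm{OPT}^\sigma_M=\sup_{WW^T=I_M}I(Wy+\sigma z;c),$$

which counts the information that survives noise of level $\sigma$.

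The method uses the reweighted within-class covariance

$$\Sigma(\xi)=\frac{E[ss^Te^{i\xi^Ts}]}{E e^{i\xi^Ts}}-\frac{E[se^{i\xi^Ts}]\,E[se^{i\xi^Ts}]^T}{(Ee^{i\xi^Ts})^2},\qquad |\xi|\le1. \tag{3}$$

This expression is unchanged by translating $s$, and $|Ee^{i\xi^Ts}|\ge1-|\xi|^2/2\ge1/2$. Let $\phi_j$ be the characteristic function of $s_j$. Independence gives

$$Q(\xi):=I_N-\Sigma(\xi)=\mathrm{diag}\big(r_j(\xi_j)\big),\qquad r_j=1+(\log\phi_j)''. \tag{4}$$

The idea is as follows. We have $r_j(0)=0$, and $r_j$ vanishes near zero only for a Gaussian source. A random unit probe $\xi$ has coordinates of order $N^{-1/2}$, so its signal fades as $N$ grows. A multiple of $\mu_c$ has large coordinates exactly where the class shift is large.

Fix $\varepsilon,\sigma\in(0,1]$. The algorithm is given an integer

$$\Lambda\ \ge\ \max\Big\{\Lambda_0,\ M,\ N_c,\ 1/\varepsilon,\ 1/\sigma,\ \max_c|\mu_c|,\ \max_jEs_j^6\Big\}, \tag{5}$$

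where $\Lambda_0$ is a sufficiently large absolute constant. Set

$$q=\lceil600\sigma^{-2}\log\Lambda\rceil,\qquad \delta=\Lambda^{-100q},\qquad T=\lceil\delta^{-2}\rceil,\qquad \theta=\delta^{55}.$$

Each step uses a fresh batch of samples. In Steps 1–3 a batch has $N\delta^{-C}$ samples per class.

**(Step 1: whitening)** Compute the class means $\hat m_c$ and the covariance $\hat\Sigma$ of class 1. From now on replace $x$ by $\hat\Sigma^{-1/2}(x-\hat m_1)$, and let $\hat\mu_c$ be the image of $\hat m_c$. The probes are

$$\hat\xi=\frac{l\,\hat\mu_c}{2\Lambda T},\qquad 1\le l\le T,\quad 1\le c\le N_c.$$

Write $\hat Q$ for $I_N$ minus the empirical version of (3), computed from the whitened class-1 samples of the current batch.

**(Step 2: augmented scatter)** Form

$$\hat S=\sum_c\hat\mu_c\hat\mu_c^T+\sum_{\hat\xi}\mathrm{Re}\big[\hat Q(\hat\xi)\hat Q(\hat\xi)^*\big].$$

Let $\mathcal U_2$ be the span of the eigenvectors whose eigenvalues exceed $\delta^6$.

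**(Step 3: separation)** For each probe, draw fresh independent standard Gaussian vectors $w,w'$ in $\mathcal U_2$. Form the real symmetric matrix

$$\hat Z=\frac1\theta\sum_{\hat\xi}\Big(\mathrm{Re}\big[\hat Q(\hat\xi+\theta w)-\hat Q(\hat\xi)\big]+\mathrm{Im}\big[\hat Q(\hat\xi+\theta w')-\hat Q(\hat\xi)\big]\Big).$$

From an orthonormal eigenbasis of $\hat Z$, keep the vectors $u$ with $\max_c|u^T\hat\mu_c|\ge\Lambda^{-15}/2$. Let $\mathcal U_3$ be spanned by these and the $\hat\mu_c$. Let $\bar x$ be the orthonormal coordinates of the projection of the whitened observation onto $\mathcal U_3$.

**(Step 4: selection)** Divide $[-\Lambda^6,\Lambda^6]^M$ into cubes of side $\Lambda^{-6}$, and treat the exterior as one more cell. Consider all matrices $R$ with $M$ rows, entries in $\Lambda^{-30}\mathbb Z$ and $\|R\|\le3$. Choose the one maximizing the empirical mutual information between $c$ and the cell containing $R\bar x+\sigma z$. Return $f=R\bar x$.

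**Theorem 1.** *Assume (1) and (5), and put $\Gamma=\exp(C\sigma^{-2}\log^2\Lambda)$. Steps 1–3 use at most $\Gamma N$ samples per class and $\Gamma N^3$ arithmetic operations, counting a symmetric eigendecomposition as $O(N^3)$. With probability at least $1-\varepsilon$, the following hold.*

*(a) The vector $\bar x$ has at most $\Lambda^{34}$ components, and $I(\bar x;c)\ge\mathrm{OPT}_M^\sigma-\varepsilon$.*

*(b) With $\Lambda^{CM}$ further samples per class and $N\exp(\Lambda^C)$ further operations, Step 4 returns $M$ features with $I(f;c)\ge\mathrm{OPT}_M^\sigma-\varepsilon$.*

*(c) If at most $M$ sources are relevant, then $\dim\mathcal U_2\le M$, and the projection onto $\mathcal U_2$ already satisfies this inequality.*

*If every relevant source is Gaussian or satisfies $|Es_j^3|+|Es_j^4-3|\ge1/\Lambda$, the same conclusions hold with $\delta=\Lambda^{-100}$ and $\Gamma=\Lambda^C$.*

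For smooth sources, the noise can be removed from the benchmark.

**Corollary.** *Suppose also that the source densities satisfy $\int(p_j')^2/p_j\le J$, and let (5) hold with $\sigma^2=\varepsilon/(MJ)$. From*

$$N\exp\Big(C\,\frac{MJ}{\varepsilon}\log^2\Lambda\Big) \tag{6}$$

*samples per class, one obtains $M$ features with $I(f;c)\ge\mathrm{OPT}_M-\varepsilon$, with probability at least $1-\varepsilon$. If at most $M$ sources are relevant, Steps 1–2 suffice and give $I(f;c)\ge I(x;c)-\varepsilon$.*

Both statements are proved in Appendix A. They do not depend on the condition number of $A$, and $A$ need not be identifiable.

## 4 Lower bounds

We now examine the two factors in (6). A *statistical query* of tolerance $t\le1$ specifies a function $g(x,c)\in[-1,1]$ and receives any number within $t$ of $Eg(x,c)$ [14]. This models methods that use the data through averages. Answering a general query by sampling takes about $t^{-2}$ samples.

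**Theorem 2.** *There are absolute constants $C_1,\varepsilon_0>0$ such that the following hold for two equiprobable classes and $N\ge C_1M$.*

*(a) Suppose an algorithm finds $M$ features within $\varepsilon_0$ of $\mathrm{OPT}_M$, with probability at least $1/2$, on every instance with Gaussian sources and $|\mu_2|=1$. Then it needs at least $N/C_1$ samples per class.*

*(b) Let $M\ge2$, $J\ge800$ and $\varepsilon\le1/160$. Consider the instances with $M$ relevant sources, $|\mu_2|\le1$, sixth moments at most $C_1$ and Fisher informations at most $J$. Suppose a statistical query algorithm finds $M$ features within $\varepsilon$ of $\mathrm{OPT}_M$ on each of them, with probability at least $1/2$. If its tolerance satisfies*

$$t\ge\exp\Big(-\frac{MJ}{10^4\,\varepsilon}\Big),$$

*then it makes at least $t^2e^{N/C_1}/8$ queries.*

The proof is in Appendix B. Part (b) uses the correlation method of [14] [9] with periodic hidden directions, as in [15]. Here, the hidden subspace must stay hard to find even though the class mean has a constant overlap with it.

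## 5 Conclusions

Under bounded moments, Fisher information and class distances, the feature extraction problem of [1] can be solved globally, to any fixed accuracy, with a sample size linear in the dimension. The class means indicate where the higher order statistics should be measured, so the full ICA problem never has to be solved.

The result concerns complexity. Its constants have not been optimized and are not practical, and no experiments are reported. The two factors in (6) are bounded below separately, the exponential one only for statistical query algorithms. We do not prove that their product is necessary, or that the cost of Step 4 is optimal.

## A Proof of Theorem 1 and the Corollary

Throughout, $\delta\le\Lambda^{-100}$, and $\Lambda_0$ is large enough to absorb absolute constants. Write $d_{TV}$ for total variation distance.

### A.1 Preliminaries

Three standard facts are used.

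**(F1)** If the laws of $Y$ and $Y'$ given each class are within $\rho\le1/2$ in $d_{TV}$, then

$$|I(Y;c)-I(Y';c)|\le\rho\log(eN_c/\rho).$$

Indeed, couple them so that $B=1\{Y\ne Y'\}$ has mean at most $\rho$. Then

$$H(c|Y)\le H(c|Y,B)+H(B)\le H(c|Y')+\rho\log N_c+\rho\log(e/\rho).$$

Call $Y$ and $Y'$ *close* if $\rho\le\Lambda^{-3}$. Their informations then differ by at most $\Lambda^{-2}$.

**(F2)** For any coupling, $d_{TV}(Y+\sigma z,Y'+\sigma z)\le E|Y-Y'|/\sigma$.

**(F3)** In a sum $\sum_js_ju_j+\sigma z$ with fixed vectors $u_j$, replacing $s_j$ by a standard Gaussian changes the law by at most $\Lambda^4|u_j|^3$ in $d_{TV}$. This is Lindeberg's argument. For $0\le g\le1$, the third derivative of $a\mapsto Eg(a+\sigma z)$ along $u$ is at most $\sqrt6\,|u|^3/\sigma^3$ in absolute value. The first two moments of the exchanged variables agree, and their third absolute moments are at most $\Lambda$.

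On $[-1,1]$ we have $|\phi_j|\ge1/2$. Differentiating $\log\phi_j$ and applying Hölder's inequality gives

$$|r_j|\le7,\qquad |r_j'|,\ |r_j''|,\ |r_j'''|\le C\Lambda. \tag{A.1}$$

Also $r_j(-u)=\overline{r_j(u)}$. With $G$ a standard Gaussian variable, define

$$\mathcal H=\{j:\max_c|\mu_{c,j}|>\Lambda^{-15}\},\qquad \mathcal D=\{j\in\mathcal H:\ d_{TV}(s_j+\sigma z,\,G+\sigma z)>\Lambda^{-37}\}.$$

Since $\sum_c|\mu_c|^2\le\Lambda^3$, we have $|\mathcal H|\le\Lambda^{33}$.

### A.2 Non-Gaussianity is visible at low frequencies

**Lemma 1.** *For each $j\in\mathcal D$ there is $u\in[0,\Lambda^{-17}]$ with $|r_j(u)|\ge\delta$.*

*Proof.* Suppose not. Integrating $r_j$ twice gives

$$|\phi_j(u)-e^{-u^2/2}|\le\delta\qquad\text{for }|u|\le\Lambda^{-17}.$$

Put $h=\Lambda^{-40}$, $Y=\sin(hs_j)/h$ and $Y'=\sin(hG)/h$.

The function $\sin^k(hu)$ is a combination of exponentials with frequencies at most $kh$, whose coefficients have absolute sum one. Since $q\le\Lambda^3$, we have $2qh\le\Lambda^{-17}$. Hence

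$$|EY^k-EY'^k|\le\delta h^{-k},\qquad k\le2q.$$

Moreover, $EY'^{2q}\le EG^{2q}=(2q)!/(2^qq!)$.

Let $\omega=\sqrt{q/3}\le\Lambda^2$. Taylor's formula with remainder of order $2q$ gives, for $|u|\le\omega$,

$$|Ee^{iuY}-Ee^{iuY'}|\le\delta\sum_{k\le2q}\Big(\frac\omega h\Big)^k+\frac{2\omega^{2q}}{2^qq!}\le(2q+1)\Lambda^{-16q}+2(e/6)^q\le\Lambda^{-100}.$$

Also $e^{-\sigma^2\omega^2/2}\le\Lambda^{-100}$. By Fourier inversion, the densities of $Y+\sigma z$ and $Y'+\sigma z$ differ everywhere by at most $2\Lambda^{-99}$. Both variables have second moment at most 2. Integrating over $[-\Lambda^{30},\Lambda^{30}]$ and using Chebyshev's inequality outside bounds their $d_{TV}$ by $\Lambda^{-59}$.

Finally, $|\sin u-u|\le u^2/2$ gives $E|Y-s_j|\le h/2$ and $E|Y'-G|\le h/2$. By (F2),

$$d_{TV}(s_j+\sigma z,G+\sigma z)\le\Lambda^{-59}+\Lambda^{-39},$$

which contradicts $j\in\mathcal D$.

Under the last hypothesis of Theorem 1, where $\delta=\Lambda^{-100}$, use instead

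$$r_j(u)=-i(Es_j^3)u+\tfrac12(Es_j^4-3)u^2+O(\Lambda u^3).$$

At $u=\Lambda^{-17}$ its modulus is at least $u^2/(4\Lambda)-C\Lambda u^3\ge\delta$. ∎

### A.3 The visible directions suffice

Call a subspace $\mathcal U$ of the source coordinates *good* if every $\mu_c$, and every coordinate vector $e_j$ with $j\in\mathcal D$, is within distance $\delta$ of it.

**Lemma 2.** *Let $\mathcal U$ be good and $WW^T=I_M$. There is an $M\times N$ matrix $W'$, with rows in $\mathcal U$ and $\|W'\|\le1$, such that*

$$I(W'y+\sigma z;c)\ge I(Wy+\sigma z;c)-4\Lambda^{-2}.$$

*Proof.* Put $Y=y+\sigma z\in\mathbb R^N$, so that $WY$ has the same class-conditional laws as $Wy+\sigma z$. Let $\tilde Y$ be $Y$ with all sources outside $\mathcal D$ replaced by independent standard Gaussians. We make four comparisons.

*(i)* Let $u_j$ be the columns of $W$, so that $\sum_j|u_j|^2=M$. Let

$$\mathcal L=\{j\notin\mathcal H:|u_j|>\Lambda^{-9}\},$$

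so $|\mathcal L|\le\Lambda^{19}$. Modify $WY$ in three ways.

- Delete the shifts in $\mathcal L$. By (F2), this costs at most $\Lambda^{-15}\sqrt{|\mathcal L|}/\sigma\le\Lambda^{-4}$ in $d_{TV}$.
- Make the sources in $\mathcal H\setminus\mathcal D$ Gaussian. This costs at most $|\mathcal H|\Lambda^{-37}\le\Lambda^{-4}$.
- Make the sources outside $\mathcal H\cup\mathcal L$ Gaussian. By (F3), this costs at most $\Lambda^4\Lambda^{-9}M\le\Lambda^{-4}$.

Let $\tilde W$ be $W$ with the columns in $\mathcal L$ set to zero. The modified vector is $\tilde W\tilde Y$ plus a term independent of $(\tilde W\tilde Y,c)$. By (F1) and the data processing inequality,

$$I(WY;c)\le I(\tilde W\tilde Y;c)+\Lambda^{-2}.$$

*(ii)* Let $F$ have as columns the vectors $\mu_c$, with their coordinates in $\mathcal D$ set to zero. Let $\Pi$ project onto the left singular vectors of $F$ whose singular values exceed $\Lambda^{-4}$. Put

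$$P=\Pi+\sum_{j\in\mathcal D}e_je_j^T.$$

Given $c$, the vector $(I_N-P)\tilde Y$ is independent of $P\tilde Y$. It is Gaussian, with covariance $(1+\sigma^2)(I_N-P)$ and mean of norm at most $\Lambda^{-4}$. Deleting this mean turns it into independent noise, so

$$I(\tilde W\tilde Y;c)\le I(\tilde WP\tilde Y;c)+\Lambda^{-2}.$$

*(iii)* Since $\Pi\preceq\Lambda^8FF^T$, we have $|\Pi e_j|\le\Lambda^{-10}$ for $j\notin\mathcal H$. Also $\sum_j|\Pi e_j|^2\le N_c$. Restore the true sources, using (F3) in the range of $P$ for $j\notin\mathcal H$. In each class,

$$d_{TV}(P\tilde Y,PY)\le\Lambda^4\Lambda^{-10}N_c+|\mathcal H|\Lambda^{-37}\le\Lambda^{-3}.$$

Let the rows of $V$ be an orthonormal basis of the row space of $\tilde WP$. There are at most $M$ of them, and

$$I(\tilde WP\tilde Y;c)\le I(Vy+\sigma z;c)+\Lambda^{-2}.$$

*(iv)* Each column of $F$ is within $\delta(1+\Lambda\sqrt{|\mathcal D|})$ of $\mathcal U$. A unit vector in the range of $\Pi$ equals $Fa$ with $|a|\le\Lambda^4$. Therefore every unit vector in the range of $P$ is within $\delta\Lambda^{23}$ of $\mathcal U$.

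Let $W'$ be $V$ with its rows projected onto $\mathcal U$. In each class,

$$E|(V-W')y|\le\sqrt M\,\delta\Lambda^{23}(1+\Lambda).$$

By (F2), $Vy+\sigma z$ and $W'y+\sigma z$ are close. Adding zero rows to $W'$ if necessary completes the proof. ∎

### A.4 Estimation errors

We use two published results.

- [16, Theorem 1.1, with $\eta=1/2$]. Let $X\in\mathbb R^N$ satisfy $EXX^T=I_N$. Suppose $\Pr(|PX|^2>t)\le Kt^{-3/2}$ for every orthogonal projection $P$ and all $t>K\,\mathrm{rank}\,P$. Then $n\ge CK^6\alpha^{-6}N$ independent copies satisfy $E\|n^{-1}\sum_kX_kX_k^T-I_N\|\le\alpha$, for $\alpha\in(0,1)$.
- [17, Lemma B.26, with $p=3$]. For independent standardized $s_j$ with $Es_j^6\le\Lambda$, and an orthogonal projection $P$ of rank $k$, we have $E\big||Ps|^2-k\big|^3\le C\Lambda k^{3/2}$.

Fix a function $g:\mathbb R^N\to[1,3]$. Put $\Sigma_g=E[g(s)ss^T]$ and $X=\sqrt{g(s)}\,\Sigma_g^{-1/2}s$. Then $I_N\preceq\Sigma_g\preceq3I_N$, and $|PX|^2\le3|P's|^2$, where $P'$ projects onto the row space of $P\Sigma_g^{-1/2}$. The second result and Markov's inequality therefore give the hypothesis of the first, with $K=C\Lambda$.

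For a fixed $|\xi|\le1$, apply this to $g=1$, $g=2+\cos\xi^Ts$ and $g=2+\sin\xi^Ts$. This controls the matrix average in (3). The vector and scalar averages have mean squared errors at most $N/n$ and $1/n$. All three expectations have norm at most one, and the scalar one has modulus at least $1/2$.

Take $\nu=\delta^{105}$ and $n\ge C\Lambda^6\nu^{-12}N$. By Markov's inequality, the empirical version of $\Sigma(\xi)$ has error at most $C\nu$, except with probability $C\nu$. The same holds for each class mean in source coordinates.

Let $\hat\Sigma_s$ be the empirical covariance of the class-1 sources in Step 1. Then

$$\hat\Sigma^{-1/2}A=O\tilde A,\qquad \tilde A=\hat\Sigma_s^{-1/2},$$

with $O$ orthogonal and $\|\tilde A-I_N\|\le C\nu$. The subspaces built by the algorithm rotate with the data, so we may take $O=I_N$.

The reweighted covariance of the whitened data is $\tilde A\Sigma(\tilde A\xi)\tilde A$. Every argument at which it is estimated is independent of the batch used. Write $\xi=l\mu_c/(2\Lambda T)$ for the exact counterpart of $\hat\xi$. By (A.1) and a union bound, with probability at least $1-\delta$,

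$$\|\tilde A-I_N\|,\quad|\hat\mu_c-\mu_c|,\quad\|\hat Q(\hat\xi+b)-Q(\xi+b)\|\ \le\ \delta^{100} \tag{A.2}$$

for all evaluations made with $|b|\le1/4$. We work on this event. A subspace $\mathcal U$ of whitened features corresponds to $\tilde A\,\mathcal U$ in source coordinates.

There are $O(N_cT)$ evaluations, each costing $O(nN^2)$ operations. This gives the stated costs of Steps 1–3.

### A.5 Analysis of Steps 2–4

Let $j\in\mathcal D$. For some class, the numbers $|\xi_j|$ cover $[0,\Lambda^{-17}]$ with spacing at most $\delta^2$. By Lemma 1 and $r_j(0)=0$, both $|r_j|$ and $|r_j'|$ reach $\delta$ on this interval. Hence, by (A.1),

$$\max_\xi|r_j(\xi_j)|\ge\delta/2,\qquad\max_\xi|r_j'(\xi_j)|\ge\delta/2. \tag{A.3}$$

**(Step 2)** By (A.2), $\|\hat S-S\|\le\delta^7$, where

$$S=\sum_c\mu_c\mu_c^T+\mathrm{diag}\Big(\sum_\xi|r_j(\xi_j)|^2\Big).$$

Since $|r_j(u)|\le C\Lambda|u|$, we have $\mathrm{tr}\,S\le\delta^{-3}$. Weyl's inequality gives

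$$\dim\mathcal U_2\le\min\{\mathrm{rank}\,S,\ 2\delta^{-9}\}.$$

Every unit vector $u\perp\mathcal U_2$ satisfies $u^TSu\le2\delta^6$. Also $S\succeq\mu_c\mu_c^T$, and (A.3) gives $S\succeq(\delta^2/4)e_je_j^T$ for $j\in\mathcal D$. Therefore

$$\mathrm{dist}(\mu_c,\mathcal U_2)\le2\delta^3,\qquad\mathrm{dist}(e_j,\mathcal U_2)\le3\delta^2\quad(j\in\mathcal D). \tag{A.4}$$

Thus $\tilde A\,\mathcal U_2$ is good. The matrix $S$ is supported on the relevant coordinates, so its rank is at most their number. Lemma 2 and data processing now prove (c).

**(Step 3)** List the Gaussian vectors as $w_\ell$. There are at most $\delta^{-3}$ of them. With probability at least $1-\delta$, all have norm at most $\delta^{-5}$. Taylor's formula, (A.1) and (A.2) then give

$$\|\hat Z-\mathrm{diag}(Z_k)\|\le\delta^{-3}\big(C\Lambda\theta\delta^{-10}+2\delta^{100}/\theta\big)\le\delta^{40},\qquad Z_k=\sum_\ell a_{\ell k}w_{\ell k}.$$

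Here $a_{\ell k}$ is the real or imaginary part of $r_k'(\xi_k)$ at the corresponding probe, so $|a_{\ell k}|\le C\Lambda$.

Condition on $\mathcal U_2$, and let $P_2$ be its projection. For $j\in\mathcal D$, (A.3) gives an index $\ell$ with $|a_{\ell j}|\ge\delta/3$. For $k\ne j$ and $|b|\le C\Lambda$, (A.4) yields

$$|P_2(a_{\ell j}e_j-be_k)|\ge|\langle a_{\ell j}e_j-be_k,\,P_2e_j\rangle|\ge\delta/3-C\Lambda\delta^2\ge\delta/4.$$

The $w_\ell$ are independent. Hence $Z_j$ and each $Z_j-Z_k$ are Gaussian with standard deviation at least $\delta/4$.

The set $\mathcal K=\{k:|P_2e_k|\ge\delta^{13}\}$ has at most $2\delta^{-35}$ elements. A union bound shows that, except with probability $12|\mathcal D|\delta^2\le\delta$,

$$|Z_j|\ge\delta^3,\qquad|Z_j-Z_k|\ge\delta^{38}\qquad(j\in\mathcal D,\ k\in\mathcal K,\ k\ne j).$$

For $k\notin\mathcal K$, we have $|Z_k|\le C\Lambda\delta^{-3}\delta^{13}\delta^{-5}\le\delta^4$. So each $Z_j$ with $j\in\mathcal D$ is at least $\delta^{38}$ away from all other diagonal entries.

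By the Weyl and Davis–Kahan inequalities, $\hat Z$ has a simple eigenvalue whose unit eigenvector is within $C\delta^2$ of $\pm e_j$. Since $j\in\mathcal H$, this eigenvector is kept. Therefore $\tilde A\,\mathcal U_3$ is good. By Bessel's inequality,

$$\dim\mathcal U_3\le N_c+4\Lambda^{30}\sum_c|\hat\mu_c|^2\le\Lambda^{34}.$$

Lemma 2 proves (a).

**(Step 4)** The vector $\bar x$ is an affine function of $y$, whose linear part has singular values in $[1/2,2]$. In each class, $E|R\bar x|\le3\Lambda\|R\|_F$ for every $R$. The features $W'y$ of Lemma 2 equal $R_0\bar x$ up to a translation, with $\|R_0\|\le2$. By (F2), rounding $R_0$ to a candidate matrix loses at most $\Lambda^{-2}$ of the information in $R_0\bar x+\sigma z$.

For any candidate, $R\bar x+\sigma z$ falls in the exterior cell with probability at most $\Lambda^{-4}$. Its class-conditional density $p$ satisfies $\|\partial_kp\|_1\le1/\sigma$. Averaging $p$ over grid intervals, one coordinate at a time, changes it by at most $M\Lambda^{-6}/\sigma\le\Lambda^{-4}$ in $L^1$. Thus $R\bar x+\sigma z$ is close to a vector generated from its cell alone, and quantization loses at most $\Lambda^{-2}$.

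There are at most $\Lambda^{13M}$ cells and $\exp(\Lambda^{36})$ candidates. Apply Hoeffding's inequality with a union bound over classes, candidates and sets of cells. With $\Lambda^{CM}$ samples per class, all empirical cell distributions are within $\Lambda^{-3}$ of the true ones, except with probability $\Lambda^{-2}$. Empirical maximization then loses at most $2\Lambda^{-2}$.

Removing the noise and the quantizer cannot decrease the information. The total loss, including Lemma 2, is at most $8\Lambda^{-2}\le\varepsilon$. The total failure probability is at most $3\delta+\Lambda^{-2}\le\varepsilon$. This proves (b) and completes the proof of Theorem 1. ∎

### A.6 Proof of the Corollary

Let $WW^T=I_M$. The score of $Ws$ is the conditional expectation of $W$ times the score of $s$. Its Fisher information matrix therefore has trace at most $MJ$, and adding independent noise does not increase this trace. De Bruijn's identity [18] gives, for the differential entropy $h$,

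$$h(Ws+\sigma z)-h(Ws)\le MJ\sigma^2/2=\varepsilon/2.$$

Since $h(Wy+\sigma z)\ge h(Wy)$,

$$I(Wy+\sigma z;c)=h(Wy+\sigma z)-h(Ws+\sigma z)\ge I(Wy;c)-\varepsilon/2.$$

Hence $\mathrm{OPT}_M^\sigma\ge\mathrm{OPT}_M-\varepsilon/2$. Unit variance forces $J\ge1$, so $\sigma\le1$. Apply Theorem 1 with $\varepsilon/2$ and $2\Lambda$. The samples of Step 4 are absorbed in (6).

If at most $M$ sources are relevant, the corresponding coordinates of $y$ are sufficient for $c$, so $\mathrm{OPT}_M=I(x;c)$. ∎

## B Proof of Theorem 2

Let $P_W$ project onto the row space of $W$. For two equiprobable Gaussian classes with identity covariance and mean difference $\mu$, the Gaussian channel bound [18] gives

$$I(Wx;c)\le|P_W\mu|^2/8. \tag{B.1}$$

**(Part a)** Take $A=I_N$ and $m_1=0$, and let $m_2=\mu$ be uniform on $\{\pm N^{-1/2}\}^N$. Then $\mathrm{OPT}_M$ equals an absolute constant $I_0>0$.

Given $n\le N$ samples per class, the coordinates of $\mu$ remain independent. Their posterior means are $N^{-1/2}\tanh X_j$, where $EX_j^2=n/N+(n/N)^2$. Their posterior variances are at most $1/N$. Any output with $M$ rows therefore satisfies

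$$E|P_W\mu|^2\le(2n+M)/N.$$

Take $\varepsilon_0=I_0/2$. By (B.1), success with probability $1/2$ forces $(2n+M)/N\ge2I_0$. This proves (a) for large $C_1$.

**(Part b)** Put

$$m=M-1,\qquad\beta^2=\frac{40\varepsilon}{m},\qquad\omega^2=\frac{J}{8\beta^2}=\frac{mJ}{320\varepsilon}.$$

Then $m\beta^2\le1/4$ and $\omega^2\ge2.5m/\varepsilon\ge400m$.

*The instances.* Let $\gamma$ denote the standard Gaussian density, and set

$$p(u)=\gamma(u)(1+\beta\sin\omega u).$$

This density has second moment one, variance in $[1/2,1]$ and bounded sixth moment. Its Fisher information is at most $2+4\beta^2\omega^2\le J$, and standardizing it does not increase this value.

Fix a unit vector $v$, and draw a uniformly random orthonormal frame $b_1,\dots,b_m$ in $v^\perp$. Let $O$ be a fixed orthogonal matrix with first row $(1,\dots,1)/\sqrt m$. Set

$$U=[a_1,\dots,a_m]=\Big[\tfrac{v+b_1}{\sqrt2},\,b_2,\dots,b_m\Big]O,\qquad L_U(x)=\prod_{j=1}^m(1+\beta\sin\omega a_j^Tx).$$

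Class 1 has density $\gamma L_U$ on $\mathbb R^N$. Class 2 is its translate by $\mu=\sqrt{2m}\,(\pi/\omega)v$.

Each non-Gaussian coordinate is shifted by $\pi/\omega$. The only other relevant source is the Gaussian one along $(v-b_1)/\sqrt2$. Also $|\mu|^2=640\pi^2\varepsilon/J\le8\varepsilon$. After standardization, this is an instance of the required kind.

*The optimum.* By Cauchy–Schwarz,

$$\int\sqrt{p(u)p(u-\pi/\omega)}\,du\le\Big(\int\gamma(u)(1-\beta^2\sin^2\omega u)\,du\Big)^{1/2}\le e^{-\beta^2/6}.$$

The binary entropy of $w$ is at most $2\log2\cdot\sqrt{w(1-w)}$. Applying this to the posterior of $c$ gives

$$\mathrm{OPT}_M=I(x;c)\ge\log2\cdot(1-e^{-m\beta^2/6})\ge4\varepsilon. \tag{B.2}$$

*Correlations.* Let $P$ be a fixed orthogonal projection of rank at most $M$. Generate the frame by orthonormalizing a Gaussian matrix. The standard bounds on extreme singular values give $\|P[b_1,\dots,b_m]\|\le0.04$, except with probability $\kappa\le\min\{1/4,e^{-N/C_1}\}$, when $C_1$ is large. Outside this event,

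$$\|PU\|\le1/\sqrt2+0.04\le3/4. \tag{B.3}$$

Expand

$$L_U-1=\sum_{k\in\{-1,0,1\}^m\setminus\{0\}}\alpha_ke^{i\omega\langle Uk,x\rangle},\qquad\sum_k|\alpha_k|\le2^m. \tag{B.4}$$

If $\|U'^TU\|\le3/4$, then $|Uk+U'k'|^2\ge1/2$ for all nonzero $k,k'$. In $L^2(\gamma)$ it follows that

$$|\langle L_U-1,L_{U'}-1\rangle|\le4^me^{-\omega^2/4}\le\rho:=e^{-\omega^2/5}.$$

For arbitrary $U,U'$, the left side is at most $(1+\beta^2)^m-1\le1$. Since $\omega^2\ge MJ/(640\varepsilon)$, the assumption on the tolerance gives $t^2\ge2\rho$.

*The queries.* Fix the random choices of the algorithm. Answer each query $g$ as if the classes were $\gamma$ and its translate by $\mu$. On instance $U$, the error has magnitude $|\langle\bar g,L_U-1\rangle|$, where

$$\bar g(x)=\tfrac12\big(g(x,1)+g(x+\mu,2)\big).$$

Let $\mathcal B$ be the set of $U$ for which this exceeds $t$. Let $\lambda$ be its probability, and let $\chi_U$ be the sign of the inner product. Cauchy–Schwarz and (B.3) give

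$$\lambda^2t^2\le\big\|E_U[1_{\mathcal B}\,\chi_U(L_U-1)]\big\|_{L^2(\gamma)}^2\le\lambda^2\rho+\lambda\kappa.$$

Thus $\lambda\le2\kappa/t^2$. If the algorithm makes at most $n_q$ queries, all answers are valid except with probability $2n_q\kappa/t^2$ over $U$.

*The output.* These answers do not depend on $U$, so neither does the output $W$. Except with probability $\kappa$, (B.3) holds for $P=P_W$. Then $|(I_N-P_W)Uk|^2\ge7/16$ for all nonzero $k$, and (B.4) gives

$$\big|E_\gamma[L_U-1\mid P_Wx]\big|\le2^me^{-7\omega^2/32}\le\rho\le e^{-1/(2\varepsilon)}.$$

In both classes, the law of $Wx$ is therefore within $\rho$ of its Gaussian counterpart. By (F1) and (B.1),

$$I(Wx;c)\le|\mu|^2/8+\rho\log(2e/\rho)\le2\varepsilon.$$

By (B.2), the algorithm fails. Success with probability $1/2$ thus requires $2n_q\kappa/t^2+\kappa\ge1/2$, which gives $n_q\ge t^2e^{N/C_1}/8$. ∎
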